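\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\Alt}{\operatorname{Alt}}

\title{Galois groups and nonvanishing minors\\ for the Anderson--Bernoulli model}
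\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bH=\bA+g\bV$ be the Schr\"odinger operator on the box $\{1,\ldots,L\}^d$ with Dirichlet boundary conditions, a fair Bernoulli potential $\bV$ and a real coupling $g\neq0$. We show that with high probability\footnote{Throughout, this means with probability tending to one as $L\to\infty$, with $d$ and $g$ fixed.} the Galois group of its characteristic polynomial contains the alternating group. The result is unconditional for $d=2$ and transcendental $g$. Under the extended Riemann hypothesis it holds for all $d\geq2$ and all $g\neq0$. In these cases the spectrum is simple, no eigenvector has a zero, and no minor of the eigenvector matrix vanishes, so the eigenbasis obeys the sharp additive uncertainty principle. For $d\geq3$ and transcendental $g$ we show unconditionally that with high probability all but a fraction $O(1/L)$ of the eigenvectors have no zero. The proofs combine a support estimate of Ganguly and Nachmias with a new entropy inequality for large transfer matrices over finite fields.
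\end{abstract}

\section{Introduction}

Chebotar\"ev proved that for a prime $p$ every square submatrix of $(e^{2\pi ijk/p})_{j,k}$ is invertible, see \cite{SL}. As Tao \cite{Tao} explains, this amounts to the uncertainty principle $\|f\|_0+\|\hat f\|_0\geq p+1$ for $f\neq0$, where $\|\cdot\|_0$ is the size of the support. The columns of this matrix are eigenvectors of a cycle, and Emmrich found a criterion that carries the conclusion over to other operators. We write $\varphi_\mathbf{M}$ for the characteristic polynomial of an $n\times n$ matrix $\mathbf M$. The notation $\Gal(\varphi_\mathbf{M})\geq A_n$ includes the assertion that $\varphi_\mathbf{M}$ has $n$ distinct roots.

\begin{theorem}[{\cite[Theorem 2]{Emmrich}}]\label{criterion}
Let $n\geq3$ and $\mathbf M\in\K^{n\times n}$. If $\Gal(\varphi_\mathbf{M})\geq A_n$ over the field $\K$, then a matrix whose columns form an eigenbasis of $\mathbf M$ has no vanishing minor.
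\end{theorem}

We verify this hypothesis for the basic discrete model of a disordered medium. Let $\bA$ be the adjacency matrix of the box $[L]^d\subseteq\Z^d$, let $n=L^d$, and let $\bV$ be a diagonal matrix with independent entries, uniform in $\{0,1\}$. For a real number $g\neq0$ the \textit{Anderson--Bernoulli operator} is
\[
\bH=\bA+g\bV.
\]
Up to a sign and a shift, this is the Dirichlet Laplacian plus a random potential. Let $\bU$ be an orthogonal matrix of eigenvectors of $\bH$. The group $\Gal(\varphi_\bH)$ is taken over $\Q(g)$. Our first result is unconditional and covers all but countably many couplings.

\begin{theorem}\label{plane}
Let $d=2$ and let $g\in\R$ be transcendental. With high probability $\Gal(\varphi_\bH)\geq A_n$. In particular, with high probability the spectrum of $\bH$ is simple and all minors of $\bU$ are nonzero.
\end{theorem}

By the extended Riemann hypothesis we mean the Riemann hypothesis for all Dedekind zeta functions. It allows us to remove both restrictions.

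\begin{theorem}\label{erh}
Assume the extended Riemann hypothesis. For every $d\geq2$ and every real $g\neq0$, the conclusions of Theorem \ref{plane} hold. They also hold if the box is replaced by the product of a path on $L$ vertices with any connected graph of bounded degree on at most $L^{1-\varepsilon}$ vertices, where $\varepsilon>0$ is fixed.
\end{theorem}

So in these cases, with high probability, no eigenvector vanishes at any site and
\[
\|f\|_0+\|\bU^*f\|_0\geq n+1\qquad\text{for all }f\neq0.
\]
In higher dimensions a part of the conclusion needs no hypothesis.

\begin{theorem}\label{space}
Let $d\geq3$ and let $g\in\R$ be transcendental. With high probability $\varphi_\bH$ has an irreducible factor over $\Q(g)$ of degree $n-O(n/L)$, whose roots are simple eigenvalues with nowhere vanishing eigenvectors.
\end{theorem}

For continuous potentials on discrete tori, Lindblad and Guerrero \cite{LG} proved that almost surely the spectrum is simple and the eigenvectors have no zeros, for all but finitely many couplings. They also showed that this fails with positive probability for Bernoulli potentials. The strongest earlier result that we know for the present model is due to Ganguly and Nachmias \cite{GN}. They proved that with high probability each eigenvector vanishes on at most a fraction $L^{-1/8+o(1)}$ of the sites, and deduced that all multiplicities are bounded and almost all eigenvalues are simple. This leaves open whether there are any zeros or multiple eigenvalues at all. Their support estimate is an input to our results on boxes. The last sentence of Theorem \ref{erh} does not use it.

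On the arithmetic side, Breuillard and Varj\'u \cite{BV} introduced the method of determining the Galois group of a random polynomial by counting its roots modulo primes, under the extended Riemann hypothesis. Under the same hypothesis, Eberhard \cite{Eberhard} applied it to matrices with independent entries, and Ferber, Jain, Sah and Sawhney \cite{FJSS} obtained irreducibility for symmetric sign matrices. Closest to us is the work of Bary-Soroker, Garzoni and Sodin \cite{BGS}. Using $2\times2$ transfer matrices modulo primes, they proved the one-dimensional counterpart of Theorem \ref{erh} for integer potentials, and they combined it with Theorem \ref{criterion}.

We also count roots in finite fields, but for $d\geq2$ the count needs a new argument. The transfer matrices have size $2L^{d-1}$ and only $L$ of them are multiplied, so their product cannot equidistribute in the symplectic group. Even a constant spectral gap for the action on vectors over $\F_q$ would gain only $e^{-cL}$, against a loss of $q^{L^{d-1}}$. We prove instead an entropy inequality in which all sites of a cross-section contribute at once. The resulting estimate, Theorem \ref{finite}, is unconditional in every dimension.

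\textbf{Outline.} Section 2 collects notation and known results. In Section 3 we count eigenvalues over finite fields. In Section 4 we deduce Theorems \ref{plane}, \ref{erh} and \ref{space}. Section 5 contains some consequences and an example.

\section{Background}

Let $\Gamma$ be a connected graph with $m$ vertices, maximal degree at most $\Delta$ and adjacency matrix $\bA_\Gamma$. We work on the product $\Gamma\times[L]$ of $\Gamma$ with a path, which has $n=mL$ vertices. The box is the case $\Gamma=[L]^{d-1}$. Let $V_t\in\{0,1\}^\Gamma$ be the potential on the layer $\Gamma\times\{t\}$. For a function $\psi$ with values in any field, let $\psi_t$ be its restriction to this layer, and put $\psi_0=\psi_{L+1}=0$. The equation $\bH\psi=E\psi$ reads
\begin{equation}\label{recursion}
\psi_{t+1}=(E-\bA_\Gamma-gV_t)\psi_t-\psi_{t-1}\qquad(1\leq t\leq L).
\end{equation}
For $Z\subseteq\Gamma$, let $\partial Z$ be the set of vertices of $Z$ with a neighbour outside $Z$.

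\begin{definition}
Let $1\leq h\leq m$ be an integer. A pair $(u,v)$ of functions on $\Gamma$ is \textit{$h$-regular} if the set $Z=\{x:u_x=v_x=0\}$ satisfies $|Z|\leq h|\partial Z|$. An eigenvector $\psi\neq0$ is \textit{$h$-regular} if $(\psi_{t+1},\psi_t)$ is $h$-regular for all but at most $h$ values of $t\in\{0,\ldots,L\}$. An eigenvalue is \textit{$h$-regular} if it has an $h$-regular eigenvector.
\end{definition}

Regularity depends only on the support. By \eqref{recursion}, an eigenvector does not vanish on two consecutive layers. Since $\Gamma$ is connected, every eigenvector is therefore $m$-regular. We will need $h$ to be somewhat smaller than $L$, and for boxes this comes from the following theorem.

\begin{theorem}[\cite{GN}]\label{support}
Fix $d\geq2$ and a real $g\neq0$. With high probability every eigenvector of $\bH$ on $[L]^d$ has at most $L^{d-1/8}(\log L)^{O(1)}$ zeros.
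\end{theorem}

\begin{corollary}\label{regular}
In the same setting, with high probability every eigenvector is $h$-regular for $h=\lceil L^{1-1/(10d)}\rceil$.
\end{corollary}

\begin{proof}
The isoperimetric inequality for grids \cite{BL} gives $|\partial Z|\geq c|Z|^{1-1/(d-1)}$ for $0<|Z|\leq m/2$, with $c=c(d)>0$. So for large $L$, a pair that is not $h$-regular has more than $(ch)^{d-1}$ common zeros. For an eigenvector with at most $L^{d-1/9}$ zeros, this happens for at most $2L^{d-1/9}(ch)^{1-d}\leq h$ values of $t$.
\end{proof}

We use four facts about groups. Here $q$ is a power of a prime $p\geq5$.
\begin{enumerate}
\item[(G1)] If $g\in\F_q^\times$ and $\F_p(g^2)=\F_q$, then $\left(\begin{smallmatrix}1&-g\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\g&1\end{smallmatrix}\right)$ generate $\SL_2(\F_q)$. This is Dickson's theorem \cite[Theorem 2.8.4]{Gorenstein}. Every proper normal subgroup of $\SL_2(\F_q)$ is central.
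\item[(G2)] The diameter of $\SL_2(\F_q)$ with respect to any generating set is at most $(\log q)^{O(1)}$. This is due to Helfgott \cite{Helfgott} for $q=p$ and to Dinai \cite{Dinai} in general.
\item[(G3)] A finite $6$-transitive permutation group contains the alternating group. This rests on the classification of finite simple groups, see \cite{Cameron}.
\item[(G4)] If a monic polynomial over an integrally closed domain is separable modulo a prime ideal, then the Galois group of its reduction embeds in its Galois group, as a permutation group of the roots.
\end{enumerate}

Finally, let $\Ent$ denote Shannon entropy, with natural logarithms. For a random variable $X$ with values in a specified finite set $\mathcal X$, its \textit{deficit} is
\[
D(X\mid W)=\log|\mathcal X|-\Ent(X\mid W).
\]
This is the average relative entropy of the conditional law with respect to the uniform law. It is nonnegative, obeys the chain rule, and can only increase under further conditioning. We recall two standard inequalities for the relative entropy of probability densities $\rho,\rho'$:
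\begin{equation}\label{standard}
\operatorname{KL}(\rho\,\|\,\rho')\geq\|\sqrt{\rho}-\sqrt{\rho'}\|_2^2,\qquad
\E_\rho M\leq\operatorname{KL}(\rho\,\|\,\rho')+\log\E_{\rho'}e^{M}.
\end{equation}

\section{Eigenvalues over finite fields}

In this section $g\in\F_q$, and $\bH=\bA+g\bV$ is a random matrix over $\F_q$ on the graph $\Gamma\times[L]$.

\begin{theorem}\label{finite}
For all $\Delta$ and $k$ there is a constant $C$ with the following property. Let $q$ be a power of a prime $p\geq5$ such that
\[
q\geq n^C\qquad\text{and}\qquad L\geq h(\log q)^C,
\]
and let $g\in\F_q^\times$ satisfy $\F_p(g^2)=\F_q$. Then the expected number of ordered $k$-tuples of distinct $h$-regular eigenvalues of $\bH$ in $\F_q$ is at most $1+Cq^{-1/4}$.
\end{theorem}

Implied constants in this section depend only on $\Delta$ and $k$. We take $C$ large in terms of them, which also makes $L$ and $q$ large.

Fix distinct $E_1,\ldots,E_k\in\F_q$. A \textit{state} is an element $z=(z^1,\ldots,z^k)$ of $\Omega=(\F_q^2)^{\Gamma\times[k]}$. It consists of $k$ pairs $z^i=(u^i,v^i)$ of functions on $\Gamma$, and we call it \textit{regular} if all these pairs are $h$-regular. For $\omega\in\{0,1\}^\Gamma$, the transfer map $T_\omega$ is the bijection of $\Omega$ that acts on the $i$-th pair by
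\[
(u,v)\mapsto\big((E_i-\bA_\Gamma-g\omega)u-v,\ u\big).
\]
For $x\in\Gamma$ define maps, acting on each of the $k$ pairs, by
\[
\alpha_x\colon u_x\mapsto u_x-gv_x,\qquad\beta_x\colon v_x\mapsto v_x+gu_x,\qquad\gamma_x=T_0^{-1}\beta_xT_0.
\]
Coordinates that are not mentioned stay fixed. Write $\alpha^\omega=\prod_x\alpha_x^{\omega_x}$, and likewise for $\beta$ and $\gamma$. The factors in each product commute. Since $T_\omega=\alpha^\omega T_0=T_0\beta^\omega$, we have
\begin{equation}\label{three}
T_{\omega''}T_{\omega'}T_{\omega}=T_0^2\,\gamma^{\omega''}\beta^{\omega'}\alpha^{\omega}\,T_0.
\end{equation}

The \textit{star} $B$ of a vertex $x$ consists of $x$ and its neighbours. On $B$ we use the following coordinates for the $i$-th pair:
\[
(a_x,b_x)=(E_iu_x-v_x,\ u_x),\qquad(a_y,b_y)=(-u_y,-v_y)\quad\text{for }y\sim x.
\]
A direct calculation shows that $\gamma_x$ involves only the coordinates on $B$, and that it acts by
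\begin{equation}\label{gamma}
b_y\mapsto b_y+g\sum_{y'\in B}a_{y'}\qquad(y\in B).
\end{equation}
Let $\Omega_B=(\F_q^2)^{B\times[k]}$. The group $\mathcal S=\SL_2(\F_q)^{B\times[k]}$ acts on it, with one factor for each plane $(y,i)$.

\begin{lemma}\label{words}
Every element of $\mathcal S$ is a word of length $(\log q)^{O(1)}$ in $\gamma_x$, the maps $\alpha_y,\beta_y$ with $y\in B$, and their inverses.
\end{lemma}

\begin{proof}
Call such words \textit{short}. We apply (G2) a bounded number of times, so all exponents stay bounded. By (G1) and (G2), all elements of the diagonal copy of $\SL_2(\F_q)$ at a site $y\in B$ are short. Here diagonal means acting by the same matrix on all $(u^i_y,v^i_y)$.

For a $B\times B$ matrix $M$, let $N(M)$ be the map $b\mapsto b+Ma$ on all $k$ pairs. Then $N(M)N(M')=N(M+M')$, and $\gamma_x=N(gJ)$ for the all-ones matrix $J$. For $\epsilon\in\{\pm1\}^B$, multiplication by $\epsilon_y$ at each site $y$ is short and conjugates $\gamma_x$ to $N(g\epsilon\epsilon^T)$. Put $c=2^{|B|}g\neq0$ and let $e_{yy'}$ be the matrix units. For $y\sim x$ we have
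\[
\sum_\epsilon g\,\epsilon\epsilon^T=c\sum_{y'\in B}e_{y'y'},\qquad
\sum_\epsilon\epsilon_x\epsilon_y\,g\,\epsilon\epsilon^T=c(e_{xy}+e_{yx}).
\]
Moreover $N(ce_{yy})$ lies in the diagonal copy at $y$. Hence $N(ce_{xx})$ and $N(c(e_{xy}+e_{yx}))$ are short.

We now separate the $k$ planes at $x$ by a commutator argument as in \cite{BS}. The map $N(ce_{xx})$ acts on them by transvections $\tau_1,\ldots,\tau_k$ with the distinct fixed lines $v=E_iu$. So $\tau_i\tau_j^{-1}$ is not central for $i\neq j$. Fix $i$, and let $P\subseteq[k]\setminus\{i\}$. Suppose that every element of $\SL_2(\F_q)$ is the $i$-th component of a short element supported at $x$ whose components in $P$ are trivial. This holds for $P=\emptyset$. Given $j\neq i$, the element $(\tau_l\tau_j^{-1})_{l\in[k]}$ is short. Its commutators with the elements just described are trivial on $P\cup\{j\}$. Their $i$-th components are all the commutators $[\tau_i\tau_j^{-1},s]$ with $s\in\SL_2(\F_q)$. These generate a noncentral normal subgroup, hence the whole group. By (G2) the supposition holds for $P\cup\{j\}$. By induction, the factor of $\mathcal S$ at $(x,i)$ consists of short elements.

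Finally let $y\sim x$. A commutator of $N(c(e_{xy}+e_{yx}))$ with the element $-1$ at $(x,i)$ is the short map
\[
\eta\colon(b_x,b_y)\mapsto(b_x+2ca_y,\ b_y+2ca_x),
\]
acting on the $i$-th pair only. Conjugating by $(a_x,b_x)\mapsto(b_x,-a_x)$ at $(x,i)$ gives the short map
\[
\eta'\colon(a_x,b_y)\mapsto(a_x-2ca_y,\ b_y+2cb_x).
\]
The commutator $\eta'\eta\eta'^{-1}\eta^{-1}$ is $b_y\mapsto b_y+8c^2a_y$, a nontrivial transvection of the single plane $(y,i)$. Its conjugates under the diagonal copy at $y$ generate the factor at $(y,i)$, and (G2) finishes the proof.
\end{proof}

The \textit{type} of $X\in\Omega_B$ is the set $I=\{i:X^i\neq0\}$. Let $O_I\subseteq\Omega_B$ be the set of elements of type $I$. For
\[
\xi=(\omega,\omega',\epsilon)\in\Xi=\{0,1\}^B\times\{0,1\}^B\times\{0,1\}
\]
put $\Phi_\xi=\gamma_x^\epsilon\beta^{\omega'}\alpha^\omega$. This map permutes each $O_I$. The next lemma says that if neither the input nor the output of $\Phi_\xi$ helps to predict $\xi$, then the input is nearly uniform. It is a hypercontractive inequality in entropy form, and the passage to products is the usual tensorization argument, compare \cite{AG,CC}.

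\begin{lemma}\label{local}
There is $K=(\log q)^{O(1)}$ such that every random pair $(X,\xi)$ with values in $O_I\times\Xi$ satisfies
\begin{equation}\label{hyper}
D(X)\leq K\big(D(\xi\mid X)+D(\xi\mid Y)\big),\qquad\text{where }Y=\Phi_\xi X.
\end{equation}
The same inequality, with the same $K$, holds on any finite product of such sets, possibly for different stars and types, with $\Phi$ acting factor by factor. No independence is assumed.
\end{lemma}

\begin{proof}
All densities and norms refer to uniform probability measures. Let $\rho$, $f$ and $\tilde f$ be the densities of $(X,\xi)$, $X$ and $Y$, and put $e=D(\xi\mid X)+D(\xi\mid Y)$. The two terms of $e$ are the relative entropies of $\rho$ with respect to $f(X)$ and $\tilde f(\Phi_\xi X)$. By \eqref{standard} and the triangle inequality,
\[
\big\|\sqrt f-{\textstyle\sqrt{\tilde f}}\circ\Phi_\xi\big\|_2^2\leq2|\Xi|e\qquad\text{for each }\xi\in\Xi.
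\]
The identity and all the generators in Lemma \ref{words} occur among the $\Phi_\xi$. So each generator moves $\sqrt f$ by $O(\sqrt e)$ in norm. By Lemma \ref{words},
\begin{equation}\label{moves}
\|\sqrt f-\sqrt f\circ(s'\gamma_xs)\|_2^2\leq(\log q)^{O(1)}e\qquad\text{for all }s,s'\in\mathcal S.
\end{equation}

Let $O^*\subseteq O_I$ consist of the elements that are nonzero in every plane $(y,i)$ with $i\in I$. It is a single $\mathcal S$-orbit. Fix $X_0\in O_I$ and choose $s,s'$ independently and uniformly. With probability $1-O(1/q)\geq1/2$, the element $sX_0$ has $a_y\neq0$ in each of its nonzero planes and $\sum_ya_y\neq0$ for each $i\in I$. In that case $\gamma_xsX_0\in O^*$ by \eqref{gamma}, and $s'\gamma_xsX_0$ is uniform on $O^*$. So the average of the left side of \eqref{moves} is at least
\[
\tfrac12\,\E_{X_0\in O_I}\E_{X_1\in O^*}\big(\sqrt{f(X_0)}-\sqrt{f(X_1)}\big)^2\geq\tfrac12\operatorname{Var}\sqrt f\geq\tfrac14\|\sqrt f-1\|_2^2.
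\]
For $r\geq0$ we have $r\log r-r+1=O\big((1+\log^+r)(\sqrt r-1)^2\big)$. Since $f\leq|O_I|\leq q^{O(1)}$, this gives $D(X)=O(\log q)\|\sqrt f-1\|_2^2$, and \eqref{hyper} follows.

Since $D(X,\xi)=D(Y,\xi)$, the inequality \eqref{hyper} is equivalent to
\[
(K+1)D(X)+KD(Y)\leq2KD(X,\xi).
\]
In a product, apply this to the $j$-th factor conditionally on $(X_l,\xi_l)_{l<j}$, and sum over $j$. The right sides add up to $2KD(X,\xi)$. On the left, the conditioning determines both $(X_l)_{l<j}$ and $(Y_l)_{l<j}$, so the sum is at least $(K+1)D(X)+KD(Y)$.
\end{proof}

We apply this to a uniformly chosen solution of the eigenvalue equations. Let $\Omega_0,\ldots,\Omega_L\subseteq\Omega$ be sets of states, such that all $v^i$ vanish on $\Omega_0$ and all $u^i$ vanish on $\Omega_L$. Let $\mathcal T$ be the set of all $(z_0,V_1,\ldots,V_L)$ for which $z_0\in\Omega_0$ and
\[
z_t:=T_{V_t}z_{t-1}\in\Omega_t\qquad(1\leq t\leq L).
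\]
By \eqref{recursion}, the \textit{weight} $w=2^{-n}|\mathcal T|$ is the expected number of tuples $(\psi^1,\ldots,\psi^k)$ with $\bH\psi^i=E_i\psi^i$ whose states $z_t=(\psi^i_{t+1},\psi^i_t)_i$ lie in the prescribed sets.

Suppose $\mathcal T\neq\emptyset$ and give it the uniform distribution. Conditionally on $z_t$, the past $(V_s)_{s\leq t}$ and the future $(V_s)_{s>t}$ are independent, because the constraints on them are separate. Define
\[
D_t=2km\log q-\Ent(z_t),\qquad S(s,t)=\sum_{s<r\leq t}\big(D(V_r\mid z_{r-1})+D(V_r\mid z_r)\big).
\]
The pairs $(z_{r-1},V_r)$ and $(z_r,V_r)$ determine each other. Hence $D_r-D_{r-1}=D(V_r\mid z_{r-1})-D(V_r\mid z_r)$, and
\begin{equation}\label{lipschitz}
|D_t-D_s|\leq S(s,t)\qquad(s\leq t).
\end{equation}
A \textit{window} is an interval $[t,t+3]\subseteq[0,L]$ with $3\mid t$. It is \textit{good} if all states in $\Omega_{t+1}$ are regular.

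\begin{lemma}\label{window}
There is $\kappa=h(\log q)^{O(1)}$ such that every good window $[t,t+3]$ satisfies
\[
\max(D_t,D_{t+3})\leq\kappa\,S(t,t+3)+1/q.
\]
\end{lemma}

\begin{proof}
Put $S=S(t,t+3)$ and $\tilde z=T_0z_t$. Let $\sigma\subseteq\Gamma\times[k]$ be the set of planes in which $\tilde z$ vanishes. Since $z_{t+1}=\alpha^{V_{t+1}}\tilde z$ vanishes in the same planes, $\tilde z$ is regular. Colour $\Gamma$ with $\chi=\Delta^2+1$ colours so that vertices of the same colour have disjoint stars, and fix a colour class $\mathcal C$.

Let $\xi$ consist of the bits of $V_{t+1}$ and $V_{t+2}$ on the stars of $\mathcal C$, and the bits of $V_{t+3}$ on $\mathcal C$. Let $\xi'$ consist of the other bits of these three layers. Let $X$ be the restriction of $\tilde z$ to the stars, let $X'$ be the rest of $\tilde z$, and put $Y=\Phi_\xi X$. Maps involving disjoint sets of sites commute. So \eqref{three} shows that $z_{t+3}$ is the image of $(Y,X')$ under a bijection that depends only on $\xi'$.

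Let $W$ consist of $\xi'$, $X'$ and the types of $X$ on all the stars. Given $W$, both $X$ and $Y$ lie in a product $O_W$ of sets $O_I$. The pair $(X,W)$ carries the same information as $(z_t,\xi')$, and $(Y,W)$ carries the same information as $(z_{t+3},\xi')$. Lemma \ref{local}, applied conditionally on $W$, gives
\begin{align}
\E\log|O_W|-\Ent(X\mid W)&\leq K\big(D(\xi\mid z_t,\xi')+D(\xi\mid z_{t+3},\xi')\big)\notag\\
&\leq K\big(D(\xi,\xi'\mid z_t)+D(\xi,\xi'\mid z_{t+3})\big)=KS.\label{class}
\end{align}
The last equality follows from the chain rule and the conditional independence of past and future. We draw two conclusions from \eqref{class}.

First, let $M$ count the $(x,i)\in\sigma$ with $x\in\mathcal C$ for which $\tilde z^i$ does not vanish on the whole star of $x$. Under the uniform law on $O_W$, this is a sum of at most $k|\mathcal C|$ independent indicators, each of mean at most $q^{-2}$. By \eqref{standard} and \eqref{class}, $\E M\leq KS+2k|\mathcal C|q^{-2}$. Summed over the colours, $M$ counts the boundary vertices of the $k$ zero sets of $\tilde z$. Regularity therefore gives
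\begin{equation}\label{zeros}
\E|\sigma|\leq h\,(\chi KS+2kmq^{-2}).
\end{equation}

Second, condition further on $\sigma$ and on $\tilde z_{\Gamma\setminus\mathcal C}$. The uniform law on $O_W$ then becomes the uniform law on one nonzero vector for each plane in $(\mathcal C\times[k])\setminus\sigma$. By the chain rule, the average relative entropy with respect to this conditioned law is still at most $KS$. Dropping $W$ from the conditioning, we get
\[
\Ent(\tilde z_{\mathcal C}\mid\sigma,\tilde z_{\Gamma\setminus\mathcal C})\geq\E\big|(\mathcal C\times[k])\setminus\sigma\big|\cdot\log(q^2-1)-KS.
\]
The sum of the left sides over the colours is at most $\Ent(\tilde z)=\Ent(z_t)$. Thus
\[
D_t\leq\chi KS+2kmq^{-2}+2\log q\cdot\E|\sigma|\leq(1+2h\log q)(\chi KS+2kmq^{-2}),
\]
by \eqref{zeros}. Since $h\leq m$ and $q\geq n^C$, this proves the claim for $D_t$. The claim for $D_{t+3}$ follows from \eqref{lipschitz}.
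\end{proof}

The next step is an iteration modelled on Widman's hole-filling argument \cite{Widman}. Put $R=\lceil2(\kappa+1)\log q\rceil$.

\begin{lemma}\label{filling}
Let $s\leq t$. If each of $[0,s]$ and $[t,L]$ contains $R$ good windows, then
\[
2\log w+S(s,t)\leq3/q.
\]
\end{lemma}

\begin{proof}
Put $\Psi(s,t)=2\log w+S(s,t)$. This quantity increases with the interval $[s,t]$. Expanding $\log|\mathcal T|$ by the chain rule, forwards and backwards, gives
\[
\log w=\Ent(z_0)-\sum_rD(V_r\mid z_{r-1})=\Ent(z_L)-\sum_rD(V_r\mid z_r).
\]
Hence $\Psi(0,L)=\Ent(z_0)+\Ent(z_L)$. By the boundary conditions, each of these two entropies is at most $km\log q$. For any $s'\leq t'$, we bound $S(0,s')$ and $S(t',L)$ from below by \eqref{lipschitz} and obtain
\[
\Psi(s',t')\leq2\Ent(z_0)-\Ent(z_{s'})+2\Ent(z_L)-\Ent(z_{t'})\leq D_{s'}+D_{t'}.
\]
If $[s'-3,s']$ and $[t',t'+3]$ are good windows, Lemma \ref{window} bounds the right side by
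\[
\kappa\big(\Psi(s'-3,t'+3)-\Psi(s',t')\big)+2/q.
\]
Rearranging gives
\[
\Psi(s',t')-\frac2q\leq\frac{\kappa}{\kappa+1}\Big(\Psi(s'-3,t'+3)-\frac2q\Big).
\]
We use this $R$ times, moving outwards from $[s,t]$. It follows that
\[
\Psi(s,t)-2/q\leq e^{-R/(\kappa+1)}\Psi(0,L)\leq q^{-2}\cdot2km\log q\leq1/q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
We bound the expected number of tuples $(\psi^1,\ldots,\psi^k)$ of $h$-regular eigenvectors for $E_1,\ldots,E_k$. For such a tuple, the set $\mathcal B$ of times $t$ at which $z_t$ is not regular has at most $kh$ elements. Every subinterval of $[0,L]$ of length at least $L/6-1$ contains at least $L/20$ windows, and our hypothesis gives $L/20\geq R+kh$.

First consider all tuples for which $\mathcal B$ misses $[L/3,2L/3]$. Besides the boundary conditions, we prescribe only that $z_t$ is regular in this range. Lemma \ref{filling} with $s=t=\lfloor L/2\rfloor$ shows that the weight is at most $e^{3/(2q)}$.

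Next fix a set $\mathcal B$ of size at most $kh$ that contains some $t\in[L/3,2L/3]$. Prescribe that $z_r$ is regular exactly for $r\notin\mathcal B$, and suppose the weight $w$ is positive. Put $s=\lfloor L/6\rfloor$. Each of $[0,s]$, $[s,t]$ and $[t,L]$ contains $R$ good windows. Since $R\geq\kappa$, some good window $[r,r+3]\subseteq[s,t]$ has $\kappa S(r,r+3)\leq S(s,t)$. By \eqref{lipschitz}, Lemma \ref{window} and Lemma \ref{filling},
\[
D_t\leq D_r+S(s,t)\leq2S(s,t)+1/q\leq7/q-4\log w.
\]
On the other hand, a pair that is not $h$-regular has at least $h$ common zeros, because $\Gamma$ is connected and $h\leq m$. So $z_t$ is confined to a subset of $\Omega$ of density at most $km^hq^{-2h}$, and $e^{-D_t}\leq km^hq^{-2h}$. It follows that $w\leq2km^hq^{-h/2}$. There are at most $(L+2)^{kh}$ choices of $\mathcal B$, so their total weight is at most
\[
\big(2km(L+2)^kq^{-1/2}\big)^h\leq q^{-1/4}.
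\]

Altogether the expected number of tuples is at most $1+O(q^{-1/4})$. If one tuple exists, then rescaling gives $(q-1)^k$ of them. So the probability that $E_1,\ldots,E_k$ are all $h$-regular eigenvalues is at most $(1+O(q^{-1/4}))(q-1)^{-k}$. Summing over the at most $q^k$ choices of the $E_i$ proves the theorem.
\end{proof}

\section{From finite fields to Galois groups}

Now $g\neq0$ is real again, and implied constants may depend on $g$, $d$ and $\Delta$. If $g$ is transcendental, put $\mathcal O=\Z[g]$. If $g$ is algebraic, fix a positive integer $b$ such that $bg$ is integral, and let $\mathcal O$ be the ring of integers of $\Q(g)$ with $b$ inverted. In both cases $\mathcal O$ is integrally closed. Let $F\in\mathcal O[\lambda]$ be the monic squarefree polynomial whose roots are the eigenvalues of $\bH$.

\begin{lemma}\label{reduction}
For each potential $\bV$ there is a nonzero multiple $\delta\in\mathcal O$ of the discriminant of $F$ with the following properties.
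\begin{enumerate}
\item Suppose all eigenvectors of $\bH$ are $h$-regular, and let $\mathcal O\to\F_q$ be a ring homomorphism that does not annihilate $\delta$. Then every root in $\F_q$ of the image of $F$ is an $h$-regular eigenvalue of the image of $\bH$.
\item If $g$ is transcendental, then $\delta$ has degree $O(n^4)$ and coefficients of size $e^{O(n^4)}$. If $g$ is algebraic, then $b^{2n^4}\delta$ is an algebraic integer whose norm has size $e^{O(n^4)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bH$ is diagonalizable, $F(\bH)=0$. So there is a matrix $\mathbf P(\lambda)$ over $\mathcal O[\lambda]$ with $(\lambda-\bH)\mathbf P(\lambda)=F(\lambda)\mathbf I$. At a root $\lambda_i$ of $F$ it equals $\prod_{j\neq i}(\bH-\lambda_j)\neq0$, and its nonzero columns are eigenvectors. Let $\delta$ be the product of the discriminant with all nonzero entries of all the $\mathbf P(\lambda_i)$. The product of these entries is Galois invariant and integral over $\mathcal O$, so it lies in $\mathcal O$.

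Extend the homomorphism in the first claim to a map from $\mathcal O[\lambda_1,\lambda_2,\ldots]$ to $\overline{\F}_q$. A root $E\in\F_q$ is the image of some $\lambda_i$. The image of $\mathbf P(\lambda_i)$ has entries in $\F_q$ and the same support as $\mathbf P(\lambda_i)$. Any nonzero column of it is an $h$-regular eigenvector for $E$.

The element $\delta$ is an integer polynomial of degree at most $2n^4$ in $g$ and the $\lambda_i$. A homomorphism to $\C$ with $g\mapsto s$ sends the $\lambda_i$ to eigenvalues of $\bA+s\bV$, whose operator norm is at most $\Delta+2+|s|$. So the image of $\delta$ has modulus at most $(2(\Delta+2+|s|))^{2n^4}$. This gives the second claim, using Cauchy's estimates in the transcendental case.
\end{proof}

We begin with the conditional result, whose proof follows the scheme of \cite{BV}.

\begin{proof}[Proof of Theorem \ref{erh}]
By (G4), the transcendental case follows from the case $g=1$. So let $g$ be algebraic and $\K=\Q(g)$. For boxes take $h$ as in Corollary \ref{regular}, and for the other products take $h=m$. In both cases $L/h\geq n^c$ for some fixed $c>0$, and the event $\mathcal R$ that all eigenvectors are $h$-regular has probability $1-o(1)$.

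An eigenvector is determined by its eigenvalue and its first layer, so $F$ has at least $n/m=L$ roots. Let $N\geq1$ be the number of orbits of $\Gal(F/\K)$ on ordered $6$-tuples of distinct roots. Choose a tuple $\tau$ in each orbit, and let $\K_\tau$ be the field it generates over $\K$. This field is generated by seven algebraic integers of degree $O(n)$ with bounded conjugates. Each of them generates a field of root discriminant $e^{O(n)}$, and root discriminants are submultiplicative in composita. So the degree and the logarithmic discriminant of $\K_\tau$ are $n^{O(1)}$.

Let $P=n^{C'}$ with a large constant $C'$. Under the extended Riemann hypothesis, the prime ideal theorem \cite{LO} gives
\begin{equation}\label{pit}
\sum_{\mathfrak p}\log p=P+O\big(n^{O(1)}\sqrt P\log^2P\big)=(1+o(1))P,
\end{equation}
uniformly in $\bV$ and $\tau$. Here $\mathfrak p$ runs over the prime ideals of $\K_\tau$ of prime norm $p\in(P,2P]$. The same holds for $\K$. Discard the $O(n^4)$ primes $p$ that divide $b$, the norm of $bg$, the discriminant of its minimal polynomial, or the norm of $b^{2n^4}\delta$. This does not affect \eqref{pit}.

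On $\mathcal R$, Lemma \ref{reduction} shows that each remaining $\mathfrak p$ reduces $(g,\tau)$ to a tuple $(g_0,E_1,\ldots,E_6)$ over $\F_p$, where $g_0\neq0$ and the $E_i$ are distinct $h$-regular eigenvalues of $\bA+g_0\bV$. Different pairs $(\tau,\mathfrak p)$ give different tuples. Indeed, fix a prime $\mathfrak P$ of $\overline\Q$ over $p$. Each $\mathfrak p$ is the pullback of $\mathfrak P$ under an embedding $\iota$ of $\K_\tau$. The conjugates of $g$ are distinct modulo $\mathfrak P$, and so are the roots of each conjugate of $F$. So the reduced tuple determines $\iota(g,\tau)$, which determines the orbit, the embedding and $\mathfrak p$.

For a given $p$, the value $g_0$ is the reduction of $g$ at a prime of $\K$ of norm $p$, and these primes do not depend on $\bV$. Take expectations, and apply Theorem \ref{finite} with $q=p$ and $k=6$ for each $g_0$. Using \eqref{pit} for $\K_\tau$ and for $\K$, we get
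\[
\E[N\mathbf 1_{\mathcal R}]\leq1+o(1).
\]
Since $N\geq1$, it follows that $N=1$ with high probability. Then the Galois group is $6$-transitive on the roots of $F$. In particular $F$ is irreducible and $\varphi_\bH$ is a power of $F$. The largest eigenvalue of $\bH$ is simple by the Perron--Frobenius theorem, so $\varphi_\bH=F$. Now (G3) and Theorem \ref{criterion} finish the proof.
\end{proof}

For transcendental $g$ we replace \eqref{pit} by Weil's bound for curves over finite fields. This bound supplies points only on geometrically irreducible curves, so we must control fields of constants. We do so through the spectrum at $g=0$.

\begin{lemma}\label{free}
For each $d\geq2$ there is an integer $\mu$ such that all but $O(L^{d-1})$ eigenvalues of $\bA$ on $[L]^d$, counted with multiplicity, have multiplicity at most $\mu$. For $d=2$, every nonzero eigenvalue has multiplicity at most $\mu$.
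\end{lemma}

\begin{proof}
The eigenvalues are $\theta_j=\sum_{a=1}^d(\zeta^{j_a}+\zeta^{-j_a})$ for $j\in[L]^d$, where $\zeta=e^{\pi i/(L+1)}$. If $\theta_j=\theta_{j'}$, split the $4d$ terms of $\theta_j-\theta_{j'}$ into minimal vanishing subsums. By Mann's theorem \cite{Mann}, the quotient of two roots of unity in one such subsum has order dividing $M$, the product of the primes up to $4d$.

For all but $O(L^{d-1})$ indices $j$, no quotient of two of the $2d$ terms of $\theta_j$ has order dividing $M$. These terms then lie in different subsums, each of which also contains a term of $\theta_{j'}$. So all subsums are pairs, and $j'$ is a permutation of $j$.

If $d=2$ and $\theta_j\neq0$, some subsum contains terms of both $\theta_j$ and $\theta_{j'}$. Given $j$, this leaves $O(1)$ possibilities for one coordinate of $j'$, and that coordinate determines the other.
\end{proof}

\begin{proof}[Proof of Theorems \ref{plane} and \ref{space}]
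We regard $g$ as a variable, so that $\varphi_\bH$ and its monic factors lie in $\Z[g,\lambda]$. Call an eigenvalue of $\bA$ \textit{light} if its multiplicity is at most $\mu$.

\textit{Step 1: the finite field.} Take $h$ as in Corollary \ref{regular}, put $r=(\mu^6)!$, and let $P=\exp(L^c)$ for a small constant $c>0$. For large $L$, every $q=p^r$ with $p\in(P,2P]$ satisfies the two inequalities in Theorem \ref{finite}, for $k=1$ and $k=6$. By the Siegel--Walfisz theorem, at least $\sqrt P$ primes in this range are congruent to $1$ modulo $2L+2$. For these primes $\varphi_\bA$ splits over $\F_p$, and for all but $O(n^2)$ of them the distinct eigenvalues of $\bA$ stay distinct. For each $\bV$, the polynomial $\delta$ vanishes identically modulo only $O(n^4)$ primes.

By averaging, we can fix a prime $p$ with the two properties of $\varphi_\bA$ just named, such that the following event $\mathcal R$ has probability $1-o(1)$: all eigenvectors of $\bH$ are $h$-regular, and $\delta\not\equiv0\pmod p$. On $\mathcal R$, the reduction $\bar F$ is separable over $\F_q(g)$, where $q=p^r$. Let $\bar G$ be its Galois group over this field.

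\textit{Step 2: counting orbits.} Let $k\in\{1,6\}$. Call the $\bar G$-orbit of an ordered $k$-tuple $\tau$ of distinct roots of $\bar F$ \textit{geometric} if the function field $\F_q(g,\tau)$ has field of constants $\F_q$. Let $N_k$ be the number of geometric orbits. Such a field has degree at most $n^k$ over $\F_q(g)$. It is tamely ramified since $p>n$, and it is unramified outside $\infty$ and the zeros of $\delta$. By the Hurwitz formula its genus is $n^{O(1)}$. By Weil's bound it has at least $q-n^{O(1)}\sqrt q$ places of degree one, see \cite{Stichtenoth}.

Discard the places over $0$, over $\infty$, over the zeros of $\delta$, and over the $O(\sqrt q)$ values $g_0$ with $\F_p(g_0^2)\neq\F_q$. At least $(1-o(1))q$ places remain. By Lemma \ref{reduction}, each gives a value $g_0$ and a $k$-tuple of distinct $h$-regular eigenvalues of $\bA+g_0\bV$ in $\F_q$. Since $\bar F$ stays separable at $g_0$, these data determine the orbit and the place, as in the preceding proof. Summing Theorem \ref{finite} over $g_0$ gives
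\begin{equation}\label{orbits}
\E[N_k\mathbf 1_{\mathcal R}]\leq1+o(1)\qquad(k=1,6).
\end{equation}

\textit{Step 3: light roots.} Embed the splitting field of $\bar F$ in an algebraic closure of $\F_p((g))$. Each root is integral, and its residue at $g=0$ is the reduction of a unique eigenvalue of $\bA$. Call the root \textit{light} if this eigenvalue is light. By Hensel's lemma, a light root has degree at most $\mu$ over $\F_p((g))$. So up to six light roots generate an extension of degree at most $\mu^6$, whose residue field lies in $\F_q$. After adjoining $\F_q$ the residue field is exactly $\F_q$. Hence every orbit that contains a tuple of light roots is geometric.

The largest eigenvalue of $\bA$ is simple, so a light root exists and $N_1\geq1$ on $\mathcal R$. By \eqref{orbits}, $N_1=1$ with high probability. Assume this from now on. Then all light roots lie in one $\bar G$-orbit $\Sigma$. Distinct irreducible factors of $\varphi_\bH$ over $\Q(g)$ stay coprime modulo $p$. So exactly one of them, say $Q_0$, has a light eigenvalue among its roots at $g=0$. It has multiplicity one in $\varphi_\bH$, again because the largest eigenvalue of $\bA$ is simple. Thus every light eigenvalue is a root of $Q_0(0,\lambda)$ with its full multiplicity. By Lemma \ref{free}, there are $n-O(n/L)$ light roots, and $\deg Q_0=n-O(n/L)$.

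The largest eigenvalue of $\bA+s\bV$ is simple for every real $s$, so it is analytic in $s$. It is therefore a root of one irreducible factor for all $s$, and $s=0$ shows that this factor is $Q_0$. At $s=g$ it has a strictly positive eigenvector, which can be chosen with entries in the splitting field of $\varphi_\bH$. Its Galois conjugates are eigenvectors for all the roots of $Q_0$, and they have no zero entry. This proves Theorem \ref{space}.

\textit{Step 4: irreducibility for $d=2$.} Suppose $Q\neq Q_0$ is another monic irreducible factor. By Lemma \ref{free}, all roots of $Q(0,\lambda)$ are zero. By Rellich's theorem \cite[Chapter II]{Kato}, the eigenvalues $\lambda_i(s)$ of $\bA+s\bV$ and corresponding unit eigenvectors $\psi^i(s)$ can be chosen analytic in $s\in\R$. They satisfy
\[
\lambda_i'(s)=\langle\psi^i(s),\bV\psi^i(s)\rangle\in[0,1].
\]
Analytic functions form an integral domain, so $Q(s,\lambda)=\prod_{i\in I}(\lambda-\lambda_i(s))$ for some set $I$. For $i\in I$ and $s\geq0$ we have $0\leq\lambda_i(s)\leq s$. The symmetric expression
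\[
\sum_{i\in I}\lambda_i(s)\big(s-\lambda_i(s)\big)
\]
is a polynomial in $s$. It is $O(s^2)$ as $s\to0$. It is $O(s)$ as $s\to\infty$, because every eigenvalue is within $\|\bA\|\leq4$ of $0$ or $s$. So it vanishes identically. Its terms are nonnegative for $s\geq0$, so each $\lambda_i$ with $i\in I$ is identically $0$ or identically $s$. Then $\lambda_i'(g)\in\{0,1\}$, and $\psi^i(g)$ is supported on one level set of $\bV$. With high probability both level sets have at most $2n/3$ sites, and Theorem \ref{support} excludes such an eigenvector. Hence $\varphi_\bH=Q_0$ with high probability.

\textit{Step 5: the group for $d=2$.} The group $\bar G$ is transitive on $\Sigma$, and more than five sixths of the roots in $\Sigma$ are light. So a random element of $\bar G$ maps any given $6$-tuple in $\Sigma$ to a tuple of light roots with positive probability. Therefore every orbit of $6$-tuples of distinct roots in $\Sigma$ is geometric. In particular $N_6\geq1$ with high probability, and \eqref{orbits} gives $N_6=1$ with high probability. By (G3), the group that $\bar G$ induces on $\Sigma$ then contains $\Alt(\Sigma)$.

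Consider the kernel of the action of $\bar G$ on the other $n-|\Sigma|$ roots. It is nontrivial, since $|\Sigma|!/2>(n-|\Sigma|)!$. It acts faithfully on $\Sigma$ as a normal subgroup of the induced group, so it contains $\Alt(\Sigma)$. By (G4), $\Gal(\varphi_\bH)$ contains the alternating group on a set of more than $n/2$ roots, fixing all other roots. By Step 4, $\Gal(\varphi_\bH)$ is transitive. So the translates of this set cover all roots, and any two of them meet. Their alternating groups generate $A_n$. Together with Theorem \ref{criterion}, this proves Theorem \ref{plane}.
\end{proof}

Step 4 is the only obstacle in higher dimensions. For $d\geq3$ the matrix $\bA$ has many eigenvalues of large multiplicity. Without the extended Riemann hypothesis we do not exclude a factor whose roots at $g=0$ all lie among them.

\section{Consequences for sampling and for the spectrum}

The first two statements below are the applications of nonvanishing minors discussed in \cite{Tao,Emmrich}. The third uses the Galois group directly.

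\begin{corollary}
Let $d=2$ and let $g$ be transcendental, or assume the extended Riemann hypothesis and let $d\geq2$ and $g\neq0$. With high probability the following hold for $\bH$ on $[L]^d$.
\begin{enumerate}
\item Every $f\neq0$ satisfies $\|f\|_0+\|\bU^*f\|_0\geq n+1$. For $s\leq n/2$, a combination of at most $s$ unknown eigenvectors is determined by its values at any $2s$ sites.
\item For every site $x$, with standard basis vector $e_x$, the walk matrix $(e_x,\bH e_x,\ldots,\bH^{n-1}e_x)$ is invertible.
\item If $c\in\Q^n$ satisfies $\sum_ic_i=0$ and $\sum_ic_i\lambda_i=0$, where the $\lambda_i$ are the eigenvalues, then $c=0$. In particular, the gaps $\lambda_i-\lambda_j$ with $i\neq j$ are pairwise distinct.
\end{enumerate}
\end{corollary}

\begin{proof}
A nonzero combination of $s$ eigenvectors with $s$ zeros would give a vanishing minor of size $s$. This proves the inequality, and applying it to a difference gives the sampling statement. For the second claim, $\bU^*$ times the walk matrix is a Vandermonde matrix in the distinct eigenvalues, with rows multiplied by the nonzero entries of $\bU^*e_x$. For the third, the vectors $c$ in question form an $A_n$-invariant subspace of the sum-zero hyperplane, which is an irreducible representation. This subspace does not contain $(1,-1,0,\ldots,0)$, so it is zero.
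\end{proof}

We close with an example showing that exceptional potentials exist for every coupling.

\begin{example}
Let $d=2$ and suppose that $\bV$ is constant on the diagonal of the square, which has probability $2^{1-L}$. Put $\psi(x,x)=(-1)^x$, and $\psi=0$ off the diagonal. Then $\bA\psi=0$, so $\psi$ is an eigenvector of $\bH$ with eigenvalue $0$ or $g$. It is supported on only $L$ of the $L^2$ sites, and $\varphi_\bH$ has a linear factor. These are the factors that appear in Step 4.
\end{example}

\end{document}
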